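\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathsf{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ef}{\mathit{Eff}}
\newcommand{\dof}{\mathit{DoF}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}

\title{Asymptotic Optimality of Arithmetic Progression Codes for Symmetric Integer Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Jafarian and Vishwanath reduce a Gaussian interference channel with integer gains to a noiseless channel, and measure zero-error codes for it by their \emph{efficiency}. We ask how efficient any code can be. For the symmetric channel with $K\ge3$ users and coprime direct and cross gains $a$ and $h$, put $M=\max\{|h|,|a|/(K-1)\}$. We prove that the best efficiency is
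\[\frac{K}{2+(1+o(1))\log(K-1)/\log M}\qquad\text{as }K+M\to\infty,\]
provided that, for a fixed $\epsilon>0$, either $M\ge K^\epsilon$, or $|h|\ge2$ and $|a|\le K^{1-\epsilon}$. This includes every fixed $K\ge3$ with growing gains. Layered arithmetic progression codes attain this value. For fully connected integer channels with $K\to\infty$ and gains of size $K^{o(1)}$, we prove an upper bound that is asymptotically tight whenever the cross gains in each row have a common absolute value, at least $2$ and coprime to the direct gain. On these channels the efficiency is asymptotically half of the degrees of freedom.
\end{abstract}

\section{Introduction}
A fully connected $K$-user Gaussian interference channel (G-IFC) has at most $K/2$ degrees of freedom (DoF) \cite{HN}, and almost every channel matrix attains this bound \cite{MGMK}. Integer matrices are an exception: their DoF is strictly below $K/2$ when $K\ge3$ \cite{EO}. The standard schemes for such channels send digits in a large base, with enough room between digits to prevent carries \cite{CJS,MGK}.

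Jafarian and Vishwanath \cite{JV} isolate the combinatorial problem behind these schemes. They use lattices to pass to a discrete deterministic interference channel (DD-IFC). The \emph{efficiency} of a zero-error code for it is the sum rate divided by the logarithm of the output range. For the symmetric channel with direct gain $1$ and cross gain $h\ge2$, their arithmetic progression codes have efficiency about $K\log h/\log(Kh^2)$, whereas their upper bound is $K/2$. This suggests two questions. Can codebooks of another shape be substantially more efficient than progressions? How much of the DoF is lost by passing through efficiency?

The closest published converses that we know concern the DoF. Etkin and Ordentlich \cite{EO} prove a three-user bound by additive combinatorics and average it over triples of users. Entropy methods for this problem are developed in \cite{WSV,SB}. A bound averaged over triples is never below $K/3$, and a bound on the DoF cannot detect a loss caused by requiring zero error. For a fixed number of users, the inequalities for sums of dilates in \cite{Bukh,WSV} have the right logarithmic dependence on the gains, but their constants do not match the codes.

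We prove converses that match the codes, including the constant, for symmetric channels with many users or large gains and for a class of non-symmetric channels with many users. For three users, our result gives the second term of the efficiency as the gains grow. For many users, the same argument evaluates the DoF, and so measures the loss.

Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} the entropy tools. The theorems, with their assumptions, are stated in Section~\ref{sec:main}. Section~\ref{sec:ddc} proves those on efficiency, Section~\ref{sec:gifc} makes the comparison with the G-IFC, and Section~\ref{sec:conc} lists what remains open.

\section{Channel Model}\label{sec:model}
Throughout, $K\ge3$ and $H$ is a $K\times K$ integer matrix that is \emph{fully connected}, meaning that no entry is zero. The G-IFC outputs $HX$ plus independent unit-variance Gaussian noises, and each input has power at most $P$. We write $\dof(H)$ for the upper limit, as $P\to\infty$, of the sum capacity divided by $\frac12\log P$.

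The DD-IFC is $Y=HX$. A \emph{code} is a tuple of finite nonempty sets $\C_i\subset\Z$ such that, for inputs $X_j\in\C_j$, the output $Y_i$ always determines $X_i$. Its efficiency is
\[\ef(\C)=\frac{\sum_i\log|\C_i|}{\log W_{\max}},\]
where $W_{\max}-1$ is the largest difference between two outputs of one receiver. For positive gains and codebooks with least element $0$, this is the definition in \cite{JV}.

We write $\ef(H)$ for the supremum of $\ef(\C)$ over all codes with $W_{\max}>1$, for all integer matrices obtained from $H$ by rescaling rows and columns by nonzero rationals. This is the quantity $\ef(\mathfrak C[H])$ of \cite{JV}. The symmetric matrix with diagonal entries $a$ and off-diagonal entries $h$ is denoted by $H_K(a,h)$.

\section{Preliminaries and Notations}\label{sec:prelim}
Logarithms are in base $2$, and $\En$ is entropy. Random variables take finitely many values in $\Z$ or a power of $\Z$. Distinct variables in a sum are independent unless a coupling is specified. Put
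\[\delta(V|U)=\En(U+V)-\En(U)=I(V;U+V),\qquad d(U,V)=\En(U-V)-\tfrac12\En(U)-\tfrac12\En(V).\]
Both are nonnegative and invariant under a common nonzero dilation, and
\begin{equation}\label{dd}\delta(V|U)+\delta(U|V)=2d(U,-V).\end{equation}
The Ruzsa distance $d$ satisfies the triangle inequality and $d(U,-V)\le3d(U,V)$ \cite{Tao}.

Part (a) of the next lemma is from \cite{KV}. Estimates like (b) and (d) appear in \cite{WSV,GMT}, and (c) adapts to entropy an argument of \cite{GHR}.

\begin{lem}\label{tools}
\begin{enumerate}
\item[(a)] $\delta(V|U+U')\le\delta(V|U)$ and $\delta(V+V'|U)\le\delta(V|U)+\delta(V'|U)$.
\item[(b)] For integers $c_t$, we have $\delta\big((\sum_tc_t)V\,\big|\,\sum_tU_t\big)\le\sum_t\delta(c_tV|U_t)$.
\item[(c)] For every integer $r\ge1$, we have $\delta(-V|U)\le r\,\delta(V|U)+\En(U)/r$.
\item[(d)] If $d(V_t,V)\le\kappa$ for all $t$ and the $c_t$ are nonzero integers, then $d(\sum_tc_tV_t,V)=O(\kappa)$, with a constant depending only on the list $(c_t)$.
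\end{enumerate}
\end{lem}
\begin{proof}
(a) The first inequality is data processing, and the second follows from it by telescoping.

(b) The variables $c_tV+U_t$ are independent given $V$. The information that their sum carries about $V$ is therefore at most $\sum_tI(V;c_tV+U_t)$.

(c) Let $S$ be a sum of $r-1$ copies of $V$, and let $\delta=\delta(V|U)$. The triangle inequality gives
\[\En(U-V)\le\En(U+S)+\En(V+S)-\En(S).\]
By (a), $\En(U+S)\le\En(U)+(r-1)\delta$. Also by (a), the entropy increments of repeated sums decrease, so $\En(V+S)-\En(S)\le\En(V+S)/r\le\En(U)/r+\delta$.

(d) For a copy $V'$ of $V$, we have $\delta(V|V')=d(V,-V)\le6\kappa$. If $S$ is a sum of $c\ge1$ copies, then (a) and (b) give
\[\En(cV+V')\le\En(cV+S)\le\En(V)+(2c-1)\delta(V|V').\]
The triangle inequality now gives $d(c_tV_t,-V)=O(\kappa)$ for each $t$. By (\ref{dd}) and (a), the same holds for the sum. Finally, use $d(-V,V)\le6\kappa$.
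\end{proof}

We use Ruzsa's form of Pl\"unnecke's inequality.
\begin{lem}[{\cite{Ruzsa}; see \cite[Theorem 1.2]{GMR}}]\label{plun}
Let $A,A_1,\dots,A_k$ be finite nonempty subsets of an abelian group, with $|A+A_t|\le\alpha_t|A|$. Some nonempty $A'\subset A$ satisfies $|A'+A_1+\dots+A_k|\le\alpha_1\cdots\alpha_k|A'|$.
\end{lem}

Given a random variable $X$ and an integer base $b\ge2$, let $S_n$ be a sum of $n$ copies of $X$. Using copies $S_n^{(l)}$ of $S_n$, define
\begin{equation}\label{digits}
T_{n,k}=\sum_{l=0}^kb^lS_n^{(l)},\qquad G_n(k)=\En(T_{n,k}).
\end{equation}
\begin{lem}\label{digitlem}
$G_n(k)$ is nondecreasing in $n$ and $k$, and concave in $k$. If $b\mid n$ and $c$ is an integer with $0\le c<b^{k+1}$, then
\[\delta(cX|T_{n,k})\le(k+1)\,b^2\,\frac{\En(S_n)-\En(X)}{n}.\]
\end{lem}
\begin{proof}
Monotonicity is clear. The increment $G_n(k+1)-G_n(k)=\delta(S_n|bT_{n,k})$ is nonincreasing by Lemma~\ref{tools}(a). Likewise $\En(S_n)$ is concave in $n$, so $\delta(X|S_{n/b})\le b(\En(S_n)-\En(X))/n$. Apply Lemma~\ref{tools}(b) first to the base-$b$ digits of $c$, and then to write each digit as a sum of fewer than $b$ ones.
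\end{proof}

\section{Our Approach and Main Results}\label{sec:main}
The converse for many users has two steps.

\noindent\textbf{Step 1.} A receiver that tolerates $K-1$ interferers also tolerates integer multiples of most of them. A zero-error code tolerates multiples up to about $K$. A code with small average error tolerates multiples up to about $\sqrt K$.

\noindent\textbf{Step 2.} We arrange these multiples as the digits of one number. Decodability forces its entropy to grow with the number of digits, while the size of the output set bounds that entropy.

When $K$ is fixed, Step 1 gives too little. We replace it by an extremal argument that compares a sumset with a sum of dilates (Lemma~\ref{dilates}).

\begin{thm}\label{sym}
Let $\gcd(a,h)=1$ and $M=\max\{|h|,|a|/(K-1)\}$. Fix $\epsilon>0$. Along any sequence with $K+M\to\infty$ in which either $M\ge K^\epsilon$, or $|h|\ge2$ and $|a|\le K^{1-\epsilon}$,
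\[\frac{K}{\ef(H_K(a,h))}=2+(1+o(1))\frac{\log(K-1)}{\log M}.\]
Layered arithmetic progression codes attain this value.
\end{thm}

For example, for coprime $a,h$ with $\max\{|a|,|h|\}\to\infty$,
\[\ef(H_3(a,h))=\frac32-\frac{3/4+o(1)}{\log\max\{|a|,|h|\}}.\]

For a general matrix, put $B=\max_{i,j}|H(i,j)|$ and $B_i=\max_{j\ne i}|H(i,j)|$. We call $H$ \emph{row-uniform} if, for every $i$, we have $|H(i,j)|=B_i\ge2$ for all $j\ne i$ and $\gcd(H(i,i),B_i)=1$.

\begin{thm}\label{gen}
Let $K\to\infty$ and $B=K^{o(1)}$. Every fully connected integer matrix satisfies
\[\ef(H)\le(1+o(1))\frac{\sum_i\log B_i}{\log K}+O\Big(\frac{K}{\log^2K}\Big).\]
If $H$ is row-uniform, then $\ef(H)\sim\sum_i\log B_i/\log K$, and the code $\C_i=\{0,\dots,B_i-1\}$ attains this value.
\end{thm}

Since $H_K(1,B)$ is row-uniform for $B\ge2$, we obtain the following.
\begin{cor}
If $K\to\infty$ and $2\le B=K^{o(1)}$, the largest efficiency of a fully connected integer channel with gains bounded by $B$ is $(1+o(1))K\log B/\log K$.
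\end{cor}

The last theorem compares efficiency with the DoF.
\begin{thm}\label{dofthm}
Let $K\to\infty$.
\begin{enumerate}
\item[(a)] If $B=K^{o(1)}$, then $\dof(H)\le(2+o(1))\sum_i\log B_i/\log K+O(K/\log^2K)$. If $H$ is also row-uniform, then $\ef(H)/\dof(H)\to1/2$.
\item[(b)] Let $\gcd(a,h)=1$ and $M'=\max\{|h|,|a|/\sqrt K\}$. Fix $\epsilon>0$. If either $M'\ge K^\epsilon$, or $|h|\ge2$ and $|a|\le K^{1/2-\epsilon}$, then
\[\frac{K}{\dof(H_K(a,h))}=2+(1+o(1))\frac{\log\sqrt K}{\log M'}.\]
\end{enumerate}
\end{thm}
Thus $H_K(1,K)$ has efficiency $\sim K/3$ and DoF $\sim2K/5$.

\section{Efficiency of DD-IFCs}\label{sec:ddc}
\subsection{Arithmetic Progression Codes}\label{sec:ap}
On a row-uniform channel, Receiver $i$ decodes $\C_i=\{0,\dots,B_i-1\}$ by reducing modulo $B_i$, as in \cite{JV}. Since $W_{\max}\le KB^2$, this gives the lower bound in Theorem~\ref{gen}.

For symmetric channels we layer a progression with a reduced bin size, following \cite{JV} and the three-user scheme of \cite{MGK}.
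\begin{lem}\label{ach}
If $\gcd(a,h)=1$ and $M>1$, then $K/\ef(H_K(a,h))\le2+\log(K-1)/\log M$.
\end{lem}
\begin{proof}
Let $s=\lceil M\rceil$ and use the digits $\{0,\dots,s-1\}$. One layer produces $y=ax+hS$ with $0\le S\le(K-1)(s-1)$.

If $M=|h|$, put $W=(K-1)s^2$. Then $y\bmod|h|$ gives $x$, after which $y\bmod W$ gives $S$. Otherwise put $W=|a|s\le(K-1)s^2$. Now $S<|a|$, so $y\bmod|a|$ gives $S$, after which $y\bmod W$ gives $x$.

In both cases $y\bmod W$ determines $x$ and $y$. The codewords $\sum_{v<l}W^vx_v$ can therefore be decoded layer by layer. We have $W_{\max}=O(W^l)$, so the efficiency tends to $K\log s/\log W$ as $l\to\infty$.
\end{proof}

\subsection{Multiples of the Interference}
We treat the two error criteria together.
\begin{defin}
A \emph{configuration of type} $\theta\in\{1,2\}$ consists of independent inputs $X_i$, rates $R_i$ and a number $L>0$, as follows.
\begin{itemize}
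\item Type 1: $X_i$ is uniform on $\C_i$ for a code $\C$, $R_i=\log|\C_i|$, and $2^L$ is the largest number of distinct outputs at a receiver.
\item Type 2: the inputs are arbitrary, $R_i=I(X_i;Y_i)$, and $L=\max_i\En(Y_i)$.
\end{itemize}
Write $\bar R=\frac1K\sum_iR_i$ and $\Delta=L-2\bar R$.
\end{defin}

Rescaling its codebooks turns a code for a rescaled matrix into a code for $H$ with the same numbers of outputs. Since $L\le\log W_{\max}$,
\begin{equation}\label{red}
\ef(H)\le\sup_{\text{type }1}K\bar R/L.
\end{equation}

In type 1, the interference at Receiver $i$ takes at most $2^{L-R_i}$ values. In type 2, it has entropy at most $L-R_i$. In both types, therefore, $R_j\le\En(X_j)\le L-R_i$ for $j\ne i$. If User $i_0$ has the largest rate, the numbers $e_j=L-R_{i_0}-\En(X_j)$, for $j\ne i_0$, satisfy
\begin{equation}\label{deficit}
e_j\ge0,\qquad\sum_{j\ne i_0}e_j\le(K-1)\Delta-(K-2)(R_{i_0}-\bar R)\le(K-1)\Delta.
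\end{equation}

\begin{lem}\label{absorb}
Fix a configuration of type $\theta$, a receiver $i$, an integer $Q\ge1$, and numbers $0<\eta\le1$ and $\Gamma\ge0$. Suppose that at least $Q$ users $j\ne i$ have $\En(X_j)\ge L-R_i-\Gamma$. Then there is a set of users $\E\ni i$, with $|\E|\le3Q^\theta/\eta$, having the following property. Let
\[Z=\sum_tq_tH(i,j_t)X^{(t)},\]
where $j_t\notin\E$ (repetitions are allowed), the $X^{(t)}$ are independent copies of the $X_{j_t}$, and the $q_t$ are positive integers with sum at most $Q$. Then
\begin{equation}\label{abs}
\En(Z)\le L-R_i+\eta\Gamma,\qquad\delta(H(i,i)X_i|Z)\ge R_i-\eta\Gamma.
\end{equation}
If $\Gamma=L$ and $\eta=r^{-2}$ for a positive integer $r$, then signed $q_t$ with $\sum_t|q_t|\le Q$ are also allowed, with $3L/r$ in place of $\eta\Gamma$.
\end{lem}
\begin{proof}
Put $\lambda=\eta\Gamma/Q$ and $V_j=H(i,j)X_j$. We construct an independent variable $U$ such that
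\begin{equation}\label{U}
\En(U)\le L-R_i,\qquad\delta(V_i|U)=R_i,\qquad\delta(Z|U)\le\eta\Gamma.
\end{equation}

\emph{Type 1.} Start a group $\mathcal T$ with one of the users in the hypothesis, and write $A=\sum_{j\in\mathcal T}H(i,j)\cdot\C_j$. While some $j\notin\mathcal T\cup\{i\}$ has $|A+H(i,j)\cdot\C_j|>2^\lambda|A|$, add it to $\mathcal T$. Since $\log|A|$ stays in $[L-R_i-\Gamma,L-R_i]$, there are at most $Q/\eta$ additions. Put $\E=\mathcal T\cup\{i\}$.

Apply Lemma~\ref{plun} with $q_t$ summands equal to $H(i,j_t)\cdot\C_{j_t}$ for each $t$, and let $U$ be uniform on the resulting $A'\subset A$. Then $U+Z$ takes at most $2^{Q\lambda}|A'|$ values. Also, $A'$ lies in a translate of the interference set, so $V_i+U$ determines $X_i$. This proves (\ref{U}).

\emph{Type 2.} Start $Q$ disjoint groups, each with one user from the hypothesis. Let $U_v$ be the sum of the $V_j$ over group $v$. While some unused $j\ne i$ has $\delta(V_j|U_v)>\lambda$ for some $v$, add $j$ to that group. Each group receives at most $Q/\eta$ additions. Let $\E$ consist of $i$ and all the groups, so that $|\E|\le1+Q+Q^2/\eta$.

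Let $U$ be an independent copy of the whole interference. For $j\notin\E$ and $1\le q\le Q$, Lemma~\ref{tools}(a,b) gives
\[\delta(qV_j|U)\le\delta(qV_j|U_1+\dots+U_q)\le q\lambda.\]
Summing over the terms of $Z$ proves (\ref{U}).

In both types, (\ref{abs}) follows from $\En(Z)\le\En(U+Z)$ and
\[\delta(V_i|Z)\ge\delta(V_i|U+Z)\ge\En(V_i+U)-\En(U+Z)=R_i-\delta(Z|U).\]
For signed coefficients, write $Z=Z^+-Z^-$ and construct $U$ for $Z^++Z^-$. Then $\delta(Z^\pm|U)\le L/r^2$. Lemma~\ref{tools}(a,c) gives $\delta(Z|U)\le3L/r$, and we conclude in the same way.
\end{proof}

\subsection{General Channel Gains}
\begin{lem}\label{chain}
Fix a configuration of type $\theta$ and positive integers $k,r,g$. At most $3k^3r^2B^2g^{\theta k}$ users satisfy both $B_i\le g$ and $R_i/L>\frac1{k+1}+\frac3r$.
\end{lem}
\begin{proof}
Suppose that the set $\PP_0$ of such users is larger. For $t=0,\dots,k-1$, choose $i_t\in\PP_t$. Apply Lemma~\ref{absorb} at Receiver $i_t$ with $\Gamma=L$, $\eta=r^{-2}$ and $Q_t=kBg^{k-t}<K$, obtaining a set $\E_t$. Partition $\PP_t\setminus\E_t$ according to the value of $|H(i_t,j)|\in\{1,\dots,g\}$. Let $\PP_{t+1}$ be a largest class and $g_t$ its value. Then
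\[|\PP_{t+1}|\ge\frac{|\PP_t|-|\E_t|}{g},\qquad\sum_{t<k}g^t|\E_t|\le3k^3r^2B^2g^{\theta k}<|\PP_0|.\]
Hence all these sets are nonempty, and we can also choose $i_k\in\PP_k$.

Define $Z_k=X_{i_k}$ and $Z_t=X_{i_t}+g_tZ_{t+1}$. For $t<k$, both $g_tZ_{t+1}$ and $H(i_t,i_t)g_tZ_{t+1}$ have the form $\sum_{s>t}q_sH(i_t,i_s)X_{i_s}$ with $\sum_s|q_s|\le Q_t$. Lemma~\ref{absorb} therefore gives $\En(Z_1)\le L-R_{i_0}+3L/r$ and, for $1\le t<k$,
\[\En(Z_t)-\En(Z_{t+1})=\delta(X_{i_t}|g_tZ_{t+1})\ge R_{i_t}-3L/r.\]
Together with $\En(Z_k)\ge R_{i_k}$, these yield $\sum_{t=0}^kR_{i_t}\le L+3kL/r$. This contradicts the choice of $\PP_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gen}]
Put $\ell=\log K$, $r=\lceil\ell^2\rceil$ and $\Lambda=\ell-2\log B-14\log\ell\sim\ell$. For each $k\le r$, apply Lemma~\ref{chain} with $g=\lfloor2^{\Lambda/(\theta k)}\rfloor$. In total, at most $3r^6K/\ell^{14}=O(K/\ell^2)$ users are exceptional, and each has $R_i\le L$.

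For any other user, take $k=\min\{r,\lfloor\Lambda/(\theta\log B_i)\rfloor\}$, with $k=r$ if $B_i=1$. This is positive for large $K$, and gives $R_i/L\le\theta\log B_i/\Lambda+4/r$. Thus every configuration of type $\theta$ satisfies
\begin{equation}\label{genbound}
\frac{K\bar R}{L}\le(\theta+o(1))\frac{\sum_i\log B_i}{\log K}+O\Big(\frac K{\log^2K}\Big).
\end{equation}
Take $\theta=1$, and use (\ref{red}) and Section~\ref{sec:ap}.
\end{proof}

\subsection{Symmetric Channels with Many Users}
\begin{lem}\label{many}
Put $\sigma=K^{1/\theta}$, $\rho=2^{(\log K)^{3/4}}$ and $M^+=\max\{2,|h|,\rho|a|/\sigma\}$. As $K\to\infty$, uniformly in $a$ and $h$, every configuration of type $\theta$ for $H_K(a,h)$ satisfies
\[L/\bar R\ge2+(1-o(1))\log\sigma/\log M^+.\]
\end{lem}
\begin{proof}
Put $\ell=\log K$. We may assume that $h>0$. We may also assume that $L\le(2+\ell)\bar R$, since otherwise the claim holds.

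\emph{Parameters.} Call $h$ \emph{small} if $h\le2^{\sqrt\ell}$, and \emph{large} otherwise. Use the base $b=\max\{2,h\}$ for small $h$, and $b=2$ for large $h$. Let $u$ be the least integer with $b^u\ge\sigma/\sqrt\rho$, and put
\[r=\lceil\ell\rceil^6,\qquad p=\lceil\ell^{2/3}\rceil,\qquad N=b^2r^{p+1},\qquad Q=2Nb^u.\]
Then $1\le u\le\ell$, $u\log b\sim\log\sigma$, and $b,r,N$ are $\rho^{o(1)}$. With this $Q$ and $\eta=1/r$, the sets in Lemma~\ref{absorb} have size at most $K\rho^{-1/3}$.

Let $m$ be the least positive integer with $b^m\ge h$ and $b^{u+m}\ge|a|$. If $m>1$ and $b^{u+m-1}<|a|$, then $b^m\le\rho|a|/\sigma$. Otherwise, $b^m=\max\{2,h\}$ for small $h$ and $b^m<2h$ for large $h$. Hence $m\log b\le(1+o(1))\log M^+$, and it suffices to prove
\begin{equation}\label{goal}\bar R\le(1+o(1))\,m\Delta/u.\end{equation}

\emph{The first $u$ digits.} By (\ref{deficit}), at least $(K-1)/2\ge Q$ users have $e_j\le2\Delta$. Apply Lemma~\ref{absorb} at the receiver $i_0$ of largest rate, with $\Gamma=2\Delta$. Let $\Omega$ be the complement of the resulting set.

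Define $X$ by choosing a uniform \emph{label} $J\in\Omega$ and then sampling $X_J$. Each copy of $X$ has its own independent label. For the rest of this proof, entropies are conditioned on all labels. Lemma~\ref{tools}(a--c) holds for every value of the labels. Hence it holds conditionally, and so does Lemma~\ref{digitlem}.

The coefficients in $T_{N,u}$ sum to at most $Q$, so $G_N(u)\le L-R_{i_0}+2\Delta/r$. By (\ref{deficit}), $G_1(0)\ge L-R_{i_0}-(K-1)\Delta/|\Omega|$. Therefore
\begin{equation}\label{Dp}
\Delta':=G_N(u)-G_1(0)\le(1+o(1))\Delta.
\end{equation}
Put $\Xi=m\Delta'/u$. Concavity gives, for every $n'\le N$,
\begin{equation}\label{conc}
G_{n'}(u+m)\le G_{n'}(u)+\Xi\le2L+\Xi.
\end{equation}

\emph{Decodability.} Let $n\le N$. Given that $X$ has label $i$, apply Lemma~\ref{absorb} at Receiver $i$ with $\Gamma=L$. The at most $N(u+1)=\rho^{o(1)}$ labels in $T_{n,u}$ all avoid the resulting set with probability $1-o(1)$. Also, the mean of $R_i$ over $\Omega$ is at least $\bar R-L\rho^{-1/3}$. Since $\delta\ge0$, averaging (\ref{abs}) gives
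\begin{equation}\label{dec}
\En(aX+hT_{n,u})\ge G_n(u)+(1-o(1))\bar R.
\end{equation}

\emph{The next $m$ digits.} Let $n'$ be a multiple of $b$ with $b^2r\le n'\le N$, and put $T'=T_{n',u+m}$. Since $(u+m+1)\Delta'\le3u^2\Xi$, Lemma~\ref{digitlem} gives $\delta(|a|X\,|\,T')\le3\Xi/\ell^4$. If $a<0$, apply Lemma~\ref{tools}(c) with parameter $\lceil\ell\rceil^2$, and use (\ref{conc}). For either sign,
\begin{equation}\label{aabs}
\delta(aX|T')=O\big((\Xi+L)/\ell^2\big)=o(\Xi+\bar R).
\end{equation}

If $h$ is small, take $n=n'=N$. Then $hT_{n,u}$ has the law of a partial sum of $T'$. By (\ref{conc}) and (\ref{aabs}),
\begin{equation}\label{up}
\En(aX+hT_{n,u})\le G_n(u)+\Xi+o(\Xi+\bar R).
\end{equation}

If $h$ is large, the pigeonhole principle gives $n=b^2r^s$, with $1\le s\le p$, such that $n'=rn$ satisfies $G_{n'}(u)-G_n(u)\le\Delta'/p$. This is $o(\Xi)$, because $m>\sqrt\ell$ and $u\le\ell$. The variable $hT_{n,u}$ is a sum of $n(u+1)$ copies of $X$ with positive coefficients at most $b^{u+m}$. Lemmas~\ref{tools}(a) and~\ref{digitlem} give
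\[\delta(hT_{n,u}|T')\le4(u+1)(u+m+1)\Delta'/r=o(\Xi).\]
Since $\En(aX+hT_{n,u})\le\En(T')+\delta(aX|T')+\delta(hT_{n,u}|T')$, we again obtain (\ref{up}).

Combining (\ref{Dp}), (\ref{dec}) and (\ref{up}) proves (\ref{goal}).
\end{proof}

\subsection{Symmetric Channels with a Fixed Number of Users}
The next lemma gives the sharp leading constant in an entropy analogue of the dilate inequality of \cite{Bukh}. Long intervals, with $a=1$, show that the constant cannot be reduced. Minimizing a penalized functional and comparing sums with fibres is the strategy of \cite{GGMT}. Entropies maximized over couplings are used in a related way in \cite{LCCV}.

\begin{lem}\label{dilates}
For every integer $q\ge2$ and every $\epsilon>0$, there is a constant $C$ with the following property. Let $A_1,\dots,A_q\subset\Z$ be finite and nonempty, and suppose that
\[\log|A_1+\dots+A_q|-\frac1q\sum_j\log|A_j|\le D_0.\]
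If $X^0$ is uniform on $A_1$, then for all nonzero integers $a,h$,
\[d(aX^0,hX^0)\le\Big((1+\epsilon)\frac{\log\max\{|a|,|h|\}}{\log q}+C\Big)D_0.\]
\end{lem}
\begin{proof}
We may assume that $D_0>0$, as the other case follows by a limit. For a tuple $\mu=(\mu_1,\dots,\mu_q)$ of finitely supported laws on $\Z$, define
\[D(\mu)=\max\En(X_1+\dots+X_q)-\frac1q\sum_j\En(\mu_j),\]
where the maximum is over all couplings with $X_j\sim\mu_j$. This quantity is nonnegative. It is invariant under permutations and common nonzero dilations.

Let $\bar\En$ be the mean of the $\En(\mu_j)$. The independent coupling gives $\En(X_i+X_j)\le\bar\En+D(\mu)$ for $i\ne j$. Each $\En(\mu_j)$ is thus at most $\bar\En+D(\mu)$, and hence at least $\bar\En-(q-1)D(\mu)$. It follows that $d(X_i,-X_j)\le qD(\mu)$ for $i\ne j$, and so
\begin{equation}\label{close}
d(\mu_i,\mu_j)\le3qD(\mu)\qquad\text{for all }i,j.
\end{equation}

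\emph{An almost minimal tuple.} Let $0<\eta\le1$, to be chosen last. Choose $\mu$ at which
\[D(\mu)+\eta\sum_jd(\mu_j,X^0)\]
is within $\eta D_0$ of its infimum. Comparison with the uniform laws on the $A_j$ gives
\begin{equation}\label{near}
D(\mu)\le(1+O(\eta))D_0,\qquad d(\mu_j,X^0)=O(D_0/\eta).
\end{equation}
By the triangle inequality, every tuple $\xi$ satisfies
\begin{equation}\label{min}
D(\xi)\ge D(\mu)-\eta\sum_jd(\xi_j,\mu_j)-\eta D_0.
\end{equation}

\emph{Sums remain almost minimal.} A \emph{variant} of $\mu$ is obtained by permuting it and dilating it by a nonzero integer. We claim that every coordinatewise convolution $\nu$ of variants satisfies
\begin{equation}\label{claim}
D(\nu)\le(1+O(\eta))D_0,
\end{equation}
with a constant depending only on $q$ and the list of dilations.

We induct on the number of variants, starting from (\ref{near}). Let $V_j\sim\nu_j$ and $X_j\sim\mu_{\pi(j)}$ be independent, and put $Z_j=V_j+cX_j$. Let $\nu'$ be the tuple of laws of the $Z_j$. First couple the $Z_j$ so as to attain $D(\nu')$. Given their values $z_j$, let $\xi_j$ be the law of $X_j$ conditioned on $Z_j=z_j$, and couple these laws so as to attain $D(\xi)$. Each pair $(X_j,V_j)=(X_j,Z_j-cX_j)$ retains its original law. In this coupling,
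\begin{align*}
\En\big(\textstyle\sum_jV_j\big)+\En\big(\sum_jX_j\big)&\ge\En\big(\textstyle\sum_jZ_j\big)+\En\big(\sum_jX_j\,\big|\,Z_1,\dots,Z_q\big),\\
\En(V_j)+\En(X_j)&=\En(Z_j)+\En(X_j|Z_j).
\end{align*}
Subtracting the mean of the second line from the first gives
\[D(\nu)+D(\mu)\ge D(\nu')+\mathbb E\,D(\xi).\]
Conditioning reduces entropy, so
\[\mathbb E\,d(\xi_j,\mu_{\pi(j)})\le d(X_j,X_j)+\tfrac12\delta(cX_j|V_j).\]
This is $O(D_0)$ by (\ref{dd}), (\ref{close}) and Lemma~\ref{tools}(d). After undoing the permutation, (\ref{min}) gives $\mathbb E\,D(\xi)\ge D(\mu)-O(\eta)D_0$. Thus $D(\nu')\le D(\nu)+O(\eta)D_0$, which proves (\ref{claim}).

\emph{Digits in base $q$.} Let $X=\sum_j(X_j-X_j')$, where all terms are independent and $X_j,X_j'\sim\mu_j$. The law of $X$ is symmetric. The tuple $(X,\dots,X)$ is the convolution of the cyclic shifts of $\mu$ and their negatives.

Use (\ref{digits}) for this $X$ with $b=q$. Fix an integer $u\ge1$, and put $n=q^u$ and $T_{n,-1}=0$. By (\ref{claim}), there is a number $D_1=(1+O_{q,u}(\eta))D_0$ such that $D(V,\dots,V)\le D_1$ whenever $V=S_{q^l}$ with $0\le l\le u$, or $V=S_n+T_{n,k}$ with $-1\le k<u$.

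The independent coupling gives $\En(S_{q^{l+1}})-\En(S_{q^l})\le D_1$, and hence $\En(S_n)-\En(X)\le uD_1$.

Next, put $F(k)=\En(S_n+T_{n,k})$. Couple $q$ copies of $S_n+T_{n,k}$ by using one common $T_{n,k}$ and independent copies of $S_n$. Their sum has the law of $S_{qn}+qT_{n,k}$, which is also the law of $S_n+T_{n,k+1}+S_{(q-2)n}$. Thus $F(k+1)-F(k)\le D_1$, and
\[G_n(u)-G_n(0)\le F(u)-F(-1)\le(u+1)D_1.\]

Let $m=\max\{u,\lfloor\log_q\max\{|a|,|h|\}\rfloor\}$, and let $X'$ be a copy of $X$. Lemma~\ref{digitlem} and the symmetry of $X$ give
\begin{align*}
\En(aX-hX')&\le G_n(m)+\delta(aX|T_{n,m})+\delta(-hX|T_{n,m})\\
&\le\En(X)+\big(u+m(1+1/u)+2(m+1)uq^{2-u}\big)D_1.
\end{align*}
Choose $u$ large and then $\eta$ small, in terms of $q$ and $\epsilon$ only. We obtain $d(aX,hX)\le((1+\epsilon)m+O(1))D_0$. Finally,
\[d(aX^0,hX^0)\le d(aX,hX)+2d(X,X^0),\]
and $d(X,X^0)=O(D_0/\eta)$ by (\ref{near}) and Lemma~\ref{tools}(d).
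\end{proof}

\begin{proof}[Proof of Theorem~\ref{sym}]
Achievability is Lemma~\ref{ach}. For the converse we use (\ref{red}). By passing to subsequences, we may assume that $K\to\infty$ or that $K$ is fixed.

If $K\to\infty$, apply Lemma~\ref{many} with $\theta=1$. Under either hypothesis of the theorem, $\log M^+\sim\log M$.

Suppose that $K$ is fixed and $M\to\infty$, and consider a configuration of type 1. Relabel the users so that User $K$ has the largest rate and Users 1 and 2 have the next largest. By (\ref{deficit}), $R_K\le\bar R+2\Delta$, and so $(R_1+R_2)/2\ge\bar R-\Delta$.

We also have $\log|\C_1+\dots+\C_{K-1}|\le L-R_K$. Hence (\ref{deficit}) allows us to apply Lemma~\ref{dilates} with $q=K-1$ and $D_0=\Delta$, and (\ref{close}) gives $d(X_1,X_2)\le3q\Delta$. Decodability at Receiver 1 gives $\En(aX_1+hX_2)=R_1+R_2$. Therefore
\begin{align*}
\bar R-\Delta\le d(aX_1,-hX_2)&\le d(aX_1,-hX_1)+d(X_1,X_2)\\
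&\le(1+o(1))\frac{\log M}{\log(K-1)}\,\Delta,
\end{align*}
uniformly over codes. Since $L/\bar R=2+\Delta/\bar R$, the theorem follows.
\end{proof}

\section{Back to the Gaussian Channel}\label{sec:gifc}
We use two published results. First, every rate vector achievable on the G-IFC is achievable on the noiseless channel with integer inputs and the same power constraint, after subtracting constants independent of $P$ \cite[Lemma 4]{EO}. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. The outputs of that channel therefore have entropy at most $\frac12\log P+O(1)$ per use, and Fano's inequality gives
\begin{equation}\label{dofup}
\dof(H)\le\sup_{\text{type }2}K\bar R/L.
\end{equation}
Second, every configuration of type 2 with scalar inputs satisfies $\dof(H)\ge K\bar R/L$. This is \cite[Proposition 1]{SB} with contraction parameter $2^{-L}$.

\begin{proof}[Proof of Theorem~\ref{dofthm}]
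(a) The upper bound follows from (\ref{genbound}) and (\ref{dofup}). For row-uniform $H$, let $X_i$ be uniform on $\{0,\dots,B_i-1\}$. Then $R_i=\log B_i$, and the variance bound gives $L\le\frac12\log K+2\log B+1$. Thus $\dof(H)\sim2\sum_i\log B_i/\log K$. Now compare with Theorem~\ref{gen}.

(b) The converse follows from (\ref{dofup}) and Lemma~\ref{many} with $\theta=2$, since $\log M^+\sim\log M'$.

For achievability, take inputs uniform on $\{0,\dots,s-1\}$, where $s=\max\{|h|,\lceil|a|/(\rho\sqrt K)\rceil\}$ and $\rho$ is as in Lemma~\ref{many}. Then $\log s\sim\log M'$. Write $Y_i=aX_i+hS$. The variance bound gives $\En(S)\le\log s+\frac12\log K+1$.

If $s=|h|$, then $R_i=\log s$. Otherwise, put $\kappa=\lfloor(S-\mathbb ES)/|a|+\frac12\rfloor$. The output determines $S\bmod|a|$, so $(Y_i,\kappa)$ determines $S$ and $X_i$. Moreover,
\[\mathbb E|\kappa|\le2\,\mathbb E|S-\mathbb ES|/|a|\le\sqrt K(s-1)/|a|\le1/\rho.\]
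Hence $\En(\kappa)=o(1)$ and $R_i=\log s-o(1)$. In both cases,
\[\frac L{\bar R}=1+\frac{\En(S)}{R_i}\le2+(1+o(1))\frac{\log\sqrt K}{\log s}.\qedhere\]
\end{proof}

The two quantities can also be separated on an explicit matrix.
\begin{ex}
Consider a code for $H_K(a,1)$ with $a\ge1$. Put $A_0=\{0\}$ and $A_i=\C_1+\dots+\C_i$. For $i<K$, apply Lemma~\ref{plun} to $A_{i-1}$ and $a$ copies of $\C_i$. With decodability, this gives a nonempty $A'\subset A_{i-1}$ such that
\[|A'||\C_i|=|A'+a\cdot\C_i|\le(|A_i|/|A_{i-1}|)^a|A'|.\]
Thus $\sum_{i<K}R_i\le a\log|A_{K-1}|\le a(L-R_K)$, and $\ef(H_K(a,1))\le a$ for every $K$.

Now take $K=1001$, $a=100$ and uniform binary inputs. By Hoeffding's inequality, a threshold at $550$ recovers $X_i$ with error probability at most $e^{-5}$, so $I(X_i;Y_i)\ge0.94$. The interference has entropy at most $6.04$, so $\En(Y_i)\le7.04$. Consequently,
\[\ef(H_{1001}(100,1))\le100<133\le\dof(H_{1001}(100,1)).\]
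\end{ex}

\section{Conclusion}\label{sec:conc}
Under the assumptions of Theorems~\ref{sym} and~\ref{gen}, arithmetic progression codes are asymptotically the most efficient codes. On row-uniform channels with many users and gains of size $K^{o(1)}$, they nevertheless reach only half of the DoF. The reason is that zero-error decoding must allow for carries of size $K$, whereas typical carries fluctuate by only $\sqrt K$.

Two cases remain open. For symmetric channels outside the range of Theorem~\ref{sym}, such as $|h|=2$ with $|a|$ close to $K$, our bounds need not match. When the cross gains within a row have different absolute values, Theorem~\ref{gen} gives only an upper bound.

\begin{thebibliography}{99}
\bibitem{JV} A. Jafarian and S. Vishwanath, ``Achievable rates for $K$-user Gaussian interference channels,'' arXiv:1109.5336.
\bibitem{HN} A. H{\o}st-Madsen and A. Nosratinia, ``The multiplexing gain of wireless networks,'' \emph{Proc. IEEE ISIT}, 2005.
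\bibitem{MGMK} A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' arXiv:0908.2282.
\bibitem{EO} R. Etkin and E. Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.
\bibitem{CJS} V. Cadambe, S. A. Jafar and S. Shamai, ``Interference alignment on the deterministic channel and application to fully connected AWGN interference networks,'' arXiv:0711.2547.
\bibitem{MGK} A. S. Motahari, S. Oveis Gharan and A. K. Khandani, ``Real interference alignment with real numbers,'' arXiv:0908.1208.
\bibitem{WSV} Y. Wu, S. Shamai and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{SB} D. Stotz and H. B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' arXiv:1506.01866.
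\bibitem{Bukh} B. Bukh, ``Sums of dilates,'' \emph{Combin. Probab. Comput.}, vol. 17, 2008.
\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol. 19, 2010.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, 1983.
\bibitem{GMT} B. Green, F. Manners and T. Tao, ``Sumsets and entropy revisited,'' arXiv:2306.13403.
\bibitem{GHR} K. Gyarmati, F. Hennecart and I. Z. Ruzsa, ``Sums and differences of finite sets,'' \emph{Funct. Approx. Comment. Math.}, vol. 37, pp. 175--186, 2007.
\bibitem{Ruzsa} I. Z. Ruzsa, ``An application of graph theory to additive number theory,'' \emph{Scientia, Ser. A}, vol. 3, pp. 97--109, 1989.
\bibitem{GMR} K. Gyarmati, M. Matolcsi and I. Z. Ruzsa, ``Pl\"unnecke's inequality for different summands,'' arXiv:0810.1488.
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners and T. Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol. 201, 2025.
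\bibitem{LCCV} J. Liu, T. A. Courtade, P. Cuff and S. Verd\'u, ``A forward-reverse Brascamp--Lieb inequality: Entropic duality and Gaussian optimality,'' \emph{Entropy}, vol. 20, 2018.
\end{thebibliography}
\end{document}
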